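\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Percolation determines when hidden community\\ properties can be learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the baseline activity of normal users in a noisy network when an adversary raises the activity of all other users. The noise distribution is unknown and has variance at most $\sigma^2$. About the normal users we know only that they contain some member of a given family of vertex sets. We prove that, for every family, the minimax error is
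\[
\sigma\sqrt{(1-p_c)/p_c}
\]
up to absolute constants. Here $p_c$ is the density at which site percolation contains a member of the family with probability one half. The baseline and the noise distribution can be learned consistently if and only if $p_c\to1$. The optimal estimator is explicit: it evaluates the reliability polynomial of the family at data-dependent points outside the unit cube. It succeeds in cases where every scan estimator is inconsistent. For example, if each active user of a $d$-regular network on $n$ vertices has a normal neighbor, then learning is possible exactly when $d=o(\log n)$, and the optimal error is then of order $\sigma n^{-1/(2d+2)}$.
\end{abstract}

\section{Introduction}

Suppose that each user of a large network is either inactive or active on some topic. Inactive users share a baseline activity $a$. Active users have higher levels, which an adversary may set. A crawler reports every level with an error drawn from an unknown distribution $F$, and no labels are given. The task is to learn $a$ and $F$. This problem was formulated by \citet{LGJ}.

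Without structural information the task is hopeless, because randomly scattered active users look exactly like additional noise. \citet{LGJ} therefore sought a minimal assumption that makes learning possible. They showed that, for bounded noise, it suffices that the $k\gg\log n$ nearest neighbors of some vertex are all inactive. The smallest neighborhood average then converges to $a$.

Many other assumptions are equally natural. The inactive users might contain a large connected set of unknown shape. They might contain a neighbor of every active user, without forming any cluster at all. Which assumptions of this kind make learning possible, and with what accuracy? We answer this question for all of them at once. Delete each vertex independently with probability $q$, and find the value $q_c$ at which the assumed structure survives half of the time. The best possible error for $a$ is of order $\sigma\sqrt{q_c/(1-q_c)}$. Thus randomly scattered activity is, up to a constant factor, the only obstacle to learning the baseline.

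\subsection{Distinctive features of our results}

Prior knowledge is described by an arbitrary family $\K$ of vertex sets, one of which is entirely inactive. We require no symmetry and no bound on the number, sizes or overlaps of these sets. Our \textbf{contributions} are the following.

\begin{itemize}
\item[--] The minimax error for $a$, for every $\K$ and up to absolute constants, under a variance bound alone (Theorem~\ref{thm:main}).
\item[--] A bound of Dvoretzky--Kiefer--Wolfowitz type for the distribution of an inactive observation, with no moment assumption (Theorem~\ref{thm:cdf}).
\item[--] A necessary and sufficient condition for consistent learning (Theorem~\ref{thm:iff}).
\item[--] An estimator that is not monotone in the observations. This is unavoidable: monotone estimators, which include scans, can fail when the optimal error is $n^{-1/4}$ (Proposition~\ref{prop:mono}).
\end{itemize}

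\subsection{Related work}

Percolation has been used to detect clusters by thresholding the data and measuring the largest component \citep{LW,AG}. Detection of a set from a prescribed family, under a known noise law and without an adversary, was studied by \citet{ACHZ} and \citet{ABDL}. Their general upper and lower bounds are expressed through different parameters of the family and need not match.

The closest adversarial result is due to \citet{EH}. They study planted subgraph detection against an adversary who sees the random graph, and they bound the risk from below by the probability that the null graph already contains the subgraph. Our lower bound rests on the same simple idea. Their statistical upper bound uses a scan and applies to sufficiently dense subgraphs. The main content of the present paper is an upper bound that matches the containment bound for every family, against an adversary who does not see the noise. Percolation also yields impossibility results for reconstruction on graphs \citep{PW}.

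In robust statistics the constraint is usually on the number of outliers. \citet{CDRV} estimate the baseline under one-sided contamination with Gaussian noise. Like us, they invert tests built from unbiased estimates of polynomials. \citet{DIKL} treat mean shifts for general known noise laws, and \citet{CLC} allow sample-dependent corruption rates. For unknown noise of finite variance, the optimal rates are known without outliers \citep{Catoni,DLLO}, with a minority of outliers \citep{LM}, and for list decoding with a majority of outliers \citep{CSV}. Our formula returns these three rates when $\K$ consists of all sets of a given size.

The proofs use the hypercontractive inequality of \citet{Bonami} and the dyadic argument of \citet{CK}. Our negative moment bound was suggested by reverse hypercontractivity \citep{Borell,MOS}, although we prove it directly.

Section~\ref{sec:model} gives the model, Section~\ref{sec:est} the estimator, and Section~\ref{sec:results} the main theorems. Section~\ref{sec:comp} discusses computation and Section~\ref{sec:ex} works out particular networks. The Appendix contains the estimators for the crawler and the proofs.

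\section{Formulation: model and adversaries}\label{sec:model}

Let $G$ be a graph with vertex set $V$, where $|V|=n$. We observe
\begin{equation}\label{eq:model}
X_v=A_v+\varepsilon_v,\qquad v\in V.
\end{equation}
The errors are independent with a common unknown distribution $F$, and
\begin{equation}\label{eq:noise}
\E\varepsilon_v=0,\qquad \Var\varepsilon_v\le\sigma^2.
\end{equation}
Inactive vertices have $A_v=a$ and active vertices have $A_v\ge b>a$. Both $a$ and $b$ are unknown. We are given a nonempty family $\K$ of nonempty subsets of $V$.

\begin{assum}\label{ass}
Some $K\in\K$ consists of inactive vertices only.
\end{assum}

\begin{example}
Taking one $k$-nearest-neighbor set per vertex gives the model of \citet{LGJ}. Other choices are the connected sets of size $k$, the dominating sets, or all sets of size $n-s$. Any nontrivial property of the inactive set that is preserved by adding vertices can be written in the form of Assumption~\ref{ass}.
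\end{example}

\subsection{Adversarial leader}

The adversary knows $G$, $\K$, $a$, $F$ and our algorithm. It may choose any configuration $(A_v)$ that satisfies the conditions above. As in \citet{LGJ}, it does not see the crawler's errors. Our estimators are deterministic, so we may condition on the adversary's choice and treat $(A_v)$ as fixed.

The \emph{minimax error} $R_\alpha$ is the infimum of all $R$ for which some estimator $\widehat a$ satisfies
\[
P(|\widehat a-a|>R)\le\alpha
\]
for all $a<b$, all $F$ obeying \eqref{eq:noise}, and all configurations obeying Assumption~\ref{ass}.

\section{Reliability estimators}\label{sec:est}

The \emph{reliability polynomial} of $\K$ is
\[
\Psi(x)=\sum_{\substack{S\subseteq V\\ S\supseteq K\text{ for some }K\in\K}}\ \prod_{v\in S}x_v\prod_{v\notin S}(1-x_v),\qquad x\in\R^V .
\]
For $x\in[0,1]^V$ it is the probability that some member of $\K$ survives when each $v$ is kept independently with probability $x_v$. In particular, it is nondecreasing on this cube. By multilinearity,
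\begin{equation}\label{eq:identity}
\Psi(x)=1\quad\text{if $x_v=1$ for all $v$ in some $K\in\K$,}
\end{equation}
whatever real values the other coordinates take.

Put $\psi(p)=\Psi(p,\dots,p)$ and $r(p)=\sqrt{(1-p)/p}$. The next lemma is classical; its second part goes back to \citet{MS}.

\begin{lemma}\label{lem:psi}
The function $\psi$ is an increasing bijection of $[0,1]$. Moreover,
\begin{itemize}
\item[(i)] $\psi(pp')\le\psi(p)\psi(p')$;
\item[(ii)] $r(p)^2\,\psi(p)/(1-\psi(p))$ is nondecreasing on $(0,1)$.
\end{itemize}
\end{lemma}

Define $p_\alpha=\psi^{-1}(\alpha)$ and $r_\alpha=r(p_\alpha)$. The \emph{percolation threshold} of $\K$ is $p_c=p_{1/2}$, and we write $q_c=1-p_c$ and $r_c=r(p_c)$.

To test whether $a\le t$, we convert each observation into a score that decreases in $X_v$. If $a\le t$, the scores on the hidden set have a common mean $\mu\ge1$. After division by $\mu$, the polynomial equals one at the vector of means, by \eqref{eq:identity}. If $a$ is well above $t$, all means are at most $p$, and the polynomial at the means is at most $\psi(p)$. By independence, $\Psi$ at the scores is an unbiased estimate of $\Psi$ at the means. However, a variable with mean one can be near zero most of the time. We prevent this by averaging its square over a small artificial perturbation.

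\begin{definition}[Reliability test]\label{def:test}
Let $p\in(0,1)$ and $t\in\R$. Set
\[
q=1-p,\qquad \theta=\frac{\sqrt{pq}}{500\,\sigma},\qquad \delta(p)=\frac{3q}{\theta}=1500\,\sigma r(p),\qquad w(z)=\frac{pq+(z-p)^2}{400}.
\]
Let $z_v$ be the point of $[p/2,\,41/40]$ closest to $1+q-\theta(X_v-t)$. With independent uniform signs $\xi_v$, put $x_v=z_v+\xi_v\sqrt{w(z_v)}$ and
\begin{equation}\label{eq:T}
T_p(t)=\max_{0\le s\le1}\ \E_\xi\big[\Psi(sx)^2\big].
\end{equation}
The test $(p,t)$ \emph{accepts} if $T_p(t)>6\sqrt{\psi(p)}$, and rejects otherwise.
\end{definition}

Here $\E_\xi$ averages over the signs only, so $T_p(t)$ is a function of the data. The maximum over $s$ accounts for the unknown $\mu$. Algorithm~\ref{alg} combines these tests by bisection. Throughout, $C_0=3\cdot10^5$; no attempt has been made to optimize constants.

\begin{algorithm}[h]
\caption{Reliability estimator at level $\alpha\in(0,1/4]$}\label{alg}
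\begin{algorithmic}[1]
\STATE For $j\ge0$, put $\delta_j=2^jC_0\,\sigma r_{\alpha^2}$ and define $\pi_j$ by $\delta(\pi_j)=\delta_j$.
\STATE Let $J\ge0$ be the least integer with $\delta_J\ge2\sigma\sqrt{2n/\alpha}$. Let $l$ be the largest integer multiple of $\delta_J$ not exceeding $\min_vX_v-\delta_J/2$.
\STATE For $j=J-1,\dots,0$: if the test $(\pi_j,l+\delta_j)$ accepts, keep $l$. Otherwise, increase $l$ by $\delta_j$ if the test $(\pi_j,l+2\delta_j)$ accepts, and by $2\delta_j$ if it rejects.
\STATE Output $\widehat a=l+\delta_0$.
\end{algorithmic}
\end{algorithm}

\section{Consistency and optimality of reliability estimators}\label{sec:results}

The analysis rests on two moment bounds. Neither involves the number of vertices or the number of candidate sets.

\begin{proposition}\label{prop:test}
If $a\le t$, then $\E[1/T_p(t)]\le1$. If $a\ge t+\delta(p)$, then $\E\,T_p(t)\le28\,\psi(p)$.
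\end{proposition}

They lead to our main result.

\begin{theorem}\label{thm:main}
For every family $\K$, every $\sigma>0$ and every $\alpha\in(0,1/4]$,
\begin{equation}\label{eq:main}
\tfrac12\,\sigma r_{2\alpha}\ \le\ R_\alpha\ \le\ C_0\,\sigma r_{\alpha^2},
\end{equation}
and Algorithm~\ref{alg} attains the upper bound. In particular,
\begin{equation}\label{eq:pc}
\frac{\sigma}{2}\sqrt{\frac{1-p_c}{p_c}}\ \le\ R_{1/4}\ \le\ 4C_0\,\sigma\sqrt{\frac{1-p_c}{p_c}}.
\end{equation}
Whenever $p_\alpha\ge1/2$, we also have $\frac14\sigma r_\alpha\le R_\alpha\le2C_0\,\sigma r_\alpha$.
\end{theorem}

We turn to the crawler. Let $H(t)=F(t-a)$ be the distribution function of an inactive observation. The estimator $\widehat H_q$ is defined in Appendix~\ref{app:crawler}.

\begin{theorem}\label{thm:cdf}
Let $q\in(0,1/4]$, and let $F$ be arbitrary, with no moment or continuity assumption. Under Assumption~\ref{ass},
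\[
P\big(\|\widehat H_q-H\|_\infty>64\sqrt q\,\big)\le\sqrt{\psi(1-q)/q}.
\]
\end{theorem}

Now consider a sequence of networks and families. Call an estimator \emph{consistent} if it converges in probability for every fixed $(a,b,F)$ with $F$ centered and of finite variance, uniformly over the admissible configurations. Such an estimator is given no bound on the variance.

\begin{theorem}\label{thm:iff}
The following are equivalent:
\begin{itemize}
\item[(i)] $p_c\to1$;
\item[(ii)] $a$ has a consistent estimator;
\item[(iii)] $H$ has a consistent estimator in the supremum norm.
\end{itemize}
When they hold, there are estimators depending only on $\K$ and the data such that
\[
\widehat a-a=O_P(\sqrt{q_c}),\qquad \|\widehat H-H\|_\infty=O_P\big(\sqrt{q_c\log(1/q_c)}\big),\qquad \widehat\sigma^2\xrightarrow{P}\Var\varepsilon_v .
\]
\end{theorem}

It follows that $\widehat F(t)=\widehat H(t+\widehat a)$ converges to $F$ in the L\'evy metric, and uniformly if $F$ is continuous. \citet{LGJ} conjectured that their scan estimators of $F$ and of the variance are consistent. Theorem~\ref{thm:iff} shows, with different estimators, that both quantities can be learned whenever $a$ can. We do not claim that the rate for $H$ is optimal for every family.

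\section{Algorithms and computation}\label{sec:comp}

Since $\psi(p)\ge p^n$, we have $r_{\alpha^2}^2\ge r_c^2\ge(\log2)/n$. Algorithm~\ref{alg} therefore performs $O(\log(n/\alpha))$ tests. The cost of one test depends on $\K$.

\paragraph{Families of small width.}
Suppose that one can decide whether a set contains a member of $\K$ by reading the vertices in a fixed order, with at most $W$ memory states. Then $\Psi(x)$ is a linear functional of a product of sparse $W\times W$ matrices, one per vertex, each affine in its own variable. Tensoring each matrix with itself and averaging over $\xi_v$ gives $\E_\xi[\Psi(sx)^2]$ in $O(nW^2)$ arithmetic operations. This is a polynomial in $s$ of degree at most $2n$. By the Markov brothers' inequality, maximizing over $8n^2+1$ equally spaced values of $s$ loses at most a factor of two, which affects only $C_0$. The matching in Section~\ref{sec:dom} and the band graphs in Section~\ref{sec:conn} have polynomial $W$.

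\paragraph{General families.}
An efficient estimator for all families would solve the planted clique problem \citep{Jerrum}. Let $V$ be the set of pairs from $m$ points, and let $\K$ consist of the edge sets of cliques of order $\ell=\lceil m^{1/3}\rceil$. Then $\psi(p)\le m^\ell p^{\ell(\ell-1)/2}$, so $p_c\to1$. Given a graph on the $m$ points, let $X_v$ indicate that the pair $v$ is not an edge. A uniformly random graph gives an instance with $a=1/2$. A graph containing an $\ell$-clique gives a noiseless instance with $a=0$. Any consistent estimator distinguishes the two.

\section{Results for particular networks}\label{sec:ex}

\subsection{Counting constraints and neighborhoods}

Let $\K$ consist of all sets of size $n-s$. Then $\psi$ is a binomial tail, and Theorem~\ref{thm:main} gives $R_{1/4}\asymp\sigma\sqrt{(s+1)/(n-s)}$. When $s+\log(1/\alpha)$ is at most a small multiple of $n$, it gives the familiar $R_\alpha\asymp\sigma\sqrt{(s+\log(1/\alpha))/n}$.

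In the model of \citet{LGJ} there are at most $n$ sets, each of size $k$. Thus $\psi(p)\le np^k$. If $N$ of the sets are disjoint, then also $\psi(p)\ge1-(1-p^k)^N$. Hence
\[
N^{1/k}-1\le r_c^2\le(2n)^{1/k}-1 .
\]
Their condition $k/\log n\to\infty$ is therefore sufficient under finite variance. It is also necessary when $N\ge n^c$ for a fixed $c>0$.

\subsection{Connected communities of unknown shape}\label{sec:conn}

Let $\K$ consist of the connected sets of size $k$. Then $\psi(p)$ is the probability that site percolation has a cluster with at least $k$ vertices. By Theorem~\ref{thm:iff} and Lemma~\ref{lem:psi}(i), learning is possible exactly when deleting vertices at any fixed positive rate leaves no such cluster, with probability tending to one. On the square grid, a small enough deletion rate leaves a cluster with $99\%$ of the vertices \citep{Grimmett}. Even a connected inactive community of that size is therefore not enough.

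Narrow networks behave differently. In the band graph on $\{1,\dots,n\}$, two vertices are adjacent if they differ by at most $d$. Fix $d$ and let $\log n\ll k\le\sqrt n$. A connected $k$-set meets each of the $\lfloor k/d\rfloor$ consecutive blocks of length $d$ that start from its leftmost vertex. Thus
\[
\psi(1-q)\le n(1-q^d)^{\lfloor k/d\rfloor}.
\]
Conversely, an interval of length $dk$ with no $d$ consecutive deletions contains a surviving connected $k$-set. By Harris' inequality this has probability at least $(1-q^d)^{dk}$, and there are $\lfloor n/(dk)\rfloor$ disjoint intervals. Hence $q_c^d\asymp(\log n)/k$ and
\[
R_{1/4}\asymp\sigma\Big(\frac{\log n}{k}\Big)^{1/(2d)},
\]
with constants depending on $d$.

\subsection{One inactive neighbor for every active user}\label{sec:dom}

Let $G$ be $d$-regular and let $\K$ consist of its dominating sets. A greedy choice gives at least $n/(d^2+1)$ disjoint closed neighborhoods, so
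\[
1-nq^{d+1}\le\psi(1-q)\le\exp\big(-nq^{d+1}/(d^2+1)\big).
\]
Thus $q_c$ is within a factor of two of $n^{-1/(d+1)}$. Learning is possible if and only if $d=o(\log n)$, and in that case
\[
R_{1/4}\asymp\sigma\,n^{-1/(2d+2)} .
\]
For $d=1$ the graph is a perfect matching and the rate is $n^{-1/4}$. Scanning already fails here.

\begin{proposition}\label{prop:mono}
Let $d=1$ and $\sigma=1$. If $\widehat a$ is nondecreasing in each observation, then $P(|\widehat a-a|\ge1/6)\ge1/2$ for some admissible instance.
\end{proposition}

This covers the minimum of averages, medians or trimmed means over any collection of vertex sets. The proof also shows that Theorem~\ref{thm:main} would be false if the configuration could depend on the crawler's errors.

\appendix
\section*{Appendix}

\section{Reliability estimators for the crawler and for active vertices}\label{app:crawler}

\subsection{Active vertices}

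In our model $b$ is only a lower bound on the active levels, so it is not identifiable. In the dual model of \citet{LGJ}, active vertices have level exactly $b$ and all others have level at most $a<b$. If some member of $\K$ is entirely active, our theorems apply to the observations $-X_v$. They give the same conclusions for $b$.

\subsection{The crawler's performance}

Fix $q\in(0,1/4]$. Here and in the proof of Theorem~\ref{thm:cdf}, put
\[
\theta=\sqrt q/64,\qquad \delta=64\sqrt q,\qquad \tau=11\sqrt{\psi(1-q)} .
\]
To allow for atoms, we use indices $u=(t,\lambda)\in\R\times[0,1]$ in lexicographic order, and set
\[
I_v(u)=\one\{X_v<t\}+\lambda\one\{X_v=t\}.
\]
For $g$ in $\Gamma=\{\delta,2\delta,\dots\}\cap(0,1)$, define
\[
U_g(u)=\E_\xi\big[\Psi\big(1+\theta(I(u)-g+2\xi)\big)^2\big],\qquad
\widehat t_g=\inf\{t:\ U_g(t,\lambda)>\tau\text{ for some }\lambda\}.
\]
Scalars are added to vectors coordinatewise. The estimator of $H$ is
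\[
\widehat H_q(t)=\max\big(\{0\}\cup\{g\in\Gamma:\ \widehat t_g\le t\}\big).
\]

\section{Proofs}

Throughout, $\xi$ and $\omega$ denote uniform signs, or vectors of independent uniform signs, independent of each other and of the data.

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We have $\psi(0)=0$, $\psi(1)=1$, and $0<\psi<1$ in between. The Efron--Stein inequality and Russo's formula give
\[
\psi(p)(1-\psi(p))\le p(1-p)\sum_vP(v\text{ is pivotal})=p(1-p)\psi'(p).
\]
This gives strict monotonicity. It also says that the logarithmic derivative of the function in (ii) is nonnegative. For (i), intersect two independent percolation sets of densities $p$ and $p'$. If the intersection contains a member of $\K$, then both sets do.
\end{proof}

\subsection{A negative moment inequality}

The first lemma shows that the artificial perturbation keeps the statistic away from zero. It assumes nothing about the laws of the coordinates outside the hidden set.

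\begin{lemma}\label{lem:neg}
Let $K\subseteq V$, $\mu,c\in\R$ and $\eta,w_0>0$. Let $f$ be a multilinear polynomial that equals $1$ whenever all coordinates in $K$ equal $\mu$. Let $(z_v)_{v\in V}$ be independent, with
\[
\E z_v=\mu,\qquad \Var z_v\le\frac{\eta w_0}{(1+\eta)^2}\qquad(v\in K).
\]
Let $w$ be a function with $w(z_v)\ge w_0+\eta(z_v-c)^2$ almost surely, and put $x_v=z_v+\xi_v\sqrt{w(z_v)}$. Then $T=\E_\xi[f(x)^2]$ satisfies $\E[1/T]\le1$.
\end{lemma}

\begin{proof}
We begin with one coordinate. Fix $v\in K$, and put $\zeta=z_v-\mu$ and $c'=c-\mu$. For $\kappa\in\R$, let
\[
\phi(\zeta)=(1+\kappa\zeta)^2+\kappa^2\big(w_0+\eta(\zeta-c')^2\big).
\]
We claim that
\begin{equation}\label{eq:one}
\E[1/\phi(\zeta)]\le1 .
\end{equation}
We may assume $\kappa\ne0$. Write $\phi=D+2\beta\zeta+\gamma\zeta^2$, where $D=1+\kappa^2(w_0+\eta c'^2)$ and $\gamma=(1+\eta)\kappa^2$. Let $\phi_*>0$ be the minimum of $\phi$ on $\R$. Applying Cauchy--Schwarz to $1=(1+\kappa\zeta)-\kappa(\zeta-c')-\kappa c'$ gives
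\[
\frac1{\phi_*}\le1+\frac1\eta+\frac{c'^2}{w_0}\le\frac{(1+\eta)(w_0+\eta c'^2)}{\eta w_0}.
\]
The variance assumption therefore yields $\gamma\,\E\zeta^2/\phi_*\le D-1$.

Put $y=\beta+\gamma\zeta$. Then $\gamma\phi=y^2+\gamma\phi_*$ and $\gamma D=\beta^2+\gamma\phi_*$. Consequently
\[
\frac1\phi-\frac1D+\frac{2\beta\zeta}{D^2}
=\frac{\zeta^2(4\beta^2+2\beta\gamma\zeta-\gamma D)}{D^2\phi}
=\frac{\zeta^2(\beta^2+2\beta y-\gamma\phi_*)}{D^2\phi}
\le\frac{\beta^2\zeta^2}{D^2\phi_*},
\]
where the last step uses $2\beta y-\gamma\phi_*\le\beta^2y^2/(\gamma\phi_*)$. Take expectations and use $\beta^2\le\gamma D$. This gives $\E[1/\phi]\le1/D+(D-1)/D=1$, which is \eqref{eq:one}.

Now write $K=\{v_1,\dots,v_k\}$. Define $T_i$ in the same way as $T$, but with the coordinates $x_{v_{i+1}},\dots,x_{v_k}$ replaced by $\mu$. Then $T_0=1$ and $T_k=T$. Suppose that $T_{i-1}>0$, and condition on all $z_v$ except $z_{v_i}$. The polynomial appearing in $T_i$ has the form $P+(x_{v_i}-\mu)Q$, where $P$ and $Q$ are functions of the other signs. In the $L^2$ norm over those signs,
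\[
T_{i-1}=\|P\|^2,\qquad T_i=\|P+\zeta Q\|^2+w(z_{v_i})\|Q\|^2,\qquad \zeta=z_{v_i}-\mu .
\]
Replacing $Q$ by its orthogonal projection $\kappa P$ onto $P$ can only decrease both terms of $T_i$. Hence $T_i\ge T_{i-1}\phi(\zeta)>0$, with $\kappa$ independent of $\zeta$. By \eqref{eq:one}, $\E[1/T_i]\le\E[1/T_{i-1}]$. The lemma follows by induction.
\end{proof}

\subsection{A maximal inequality outside the cube}

Next we control the maximum in \eqref{eq:T}. A union bound over $s$ would introduce a dependence on $n$. Monotonicity cannot be used directly either, because it fails outside $[0,1]^V$. We first compare each coordinate with a mixture of symmetric two-point laws, to which hypercontractivity applies. Put
\[
\rho(u)=\sqrt{u(1-u)/3},\qquad u\in[0,1].
\]

\begin{lemma}\label{lem:convex}
Let $x$ be a random variable in $[-1/13,14/13]$ with mean $m\in(0,1)$ and variance at most $m(1-m)/64$. For every convex $\varphi:\R\to\R$ there is a random variable $M\in[0,1]$, independent of $\omega$, such that $\E M=m$ and
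\[
\E\varphi(x)\le\E\varphi\big(M+\rho(M)\omega\big).
\]
\end{lemma}

\begin{proof}
Both arguments of $\varphi$ have mean $m$. After subtracting a supporting line, we may assume $\varphi\ge0=\varphi(m)$. Let $\Lambda$ be the maximum of the right side over all laws of $M$ on $[0,1]$ with mean $m$. It is attained, by weak compactness. It suffices to prove
\begin{equation}\label{eq:pointwise}
\varphi(y)\le\Lambda\Big(\frac12+\frac{32(y-m)^2}{m(1-m)}\Big),\qquad y\in[-1/13,14/13],
\end{equation}
and then take expectations. By the symmetry $y\mapsto1-y$, we may assume that $\Delta=y-m\ge0$.

Suppose first that $\Delta\le\rho(m)$. The choice $M=m$ shows that $\varphi(m+\rho(m))\le2\Lambda$. By convexity,
\[
\varphi(y)\le\frac{2\Lambda\Delta}{\rho(m)}\le\Lambda\Big(\frac12+\frac{2\Delta^2}{\rho(m)^2}\Big),
\]
which implies \eqref{eq:pointwise}.

Suppose now that $\Delta>\rho(m)$. Since $12/13+\rho(12/13)=14/13$, some $u$ between $m$ and $12/13$ satisfies $u+\rho(u)=y$. We claim that $|u-m|\le\Delta$ and $\rho(u)\le2\Delta$. This is clear if $u\ge m$. If $u<m$, then $u\ge12/13$, so $m-u\le1-u\le\rho(u)/2$. Hence $\Delta=\rho(u)-(m-u)\ge\rho(u)/2\ge m-u$, as claimed.

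There is a law on $\{0,u\}$ or on $\{u,1\}$ that has mean $m$ and gives $u$ the mass
\[
\pi=\min\Big\{\frac mu,\frac{1-m}{1-u}\Big\}.
\]
It shows that $\varphi(y)\le2\Lambda/\pi$. Finally,
\[
\frac{m(1-m)}{\pi}\le u(1-m)+m(1-u)=3\rho(m)^2+3\rho(u)^2+(u-m)^2\le16\Delta^2 .
\]
This proves \eqref{eq:pointwise}.
\end{proof}

Call a family of multilinear polynomials a \emph{chain} if their restrictions to $\{0,1\}^V$ are totally ordered by pointwise comparison.

\begin{proposition}\label{prop:max}
Let $\mathcal F$ be a chain, and let $f$ be a multilinear polynomial with $0\le g\le f\le1$ on $\{0,1\}^V$ for all $g\in\mathcal F$. Let $(x_v)$ be independent variables, each satisfying the hypotheses of Lemma~\ref{lem:convex}, with vector of means $m$. Then
\[
\E\sup_{g\in\mathcal F}g(x)^2\le28\,f(m).
\]
\end{proposition}

\begin{proof}
By separability and monotone convergence we may assume that $\mathcal F$ is finite. Linear interpolation embeds it in a continuous path $(g_s)_{0\le s\le1}$ from $g_0=0$ to $g_1=f$ that is nondecreasing on $\{0,1\}^V$. Put $\Phi(x)=\sup_sg_s(x)^2$.

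\emph{Step 1: two-point laws.} Fix $M\in[0,1]^V$ and let $y_v=M_v+\rho(M_v)\omega_v$. Bonami's inequality states that, for real coefficients $c_B$,
\[
\Big\|\sum_{B\subseteq V}3^{-|B|/2}c_B\prod_{v\in B}\omega_v\Big\|_4^2\le\sum_{B\subseteq V}c_B^2 .
\]
Expand a multilinear $g$ as $\sum_Bd_B\prod_{v\in B}(x_v-M_v)$, and take $c_B=d_B\prod_{v\in B}\sqrt{M_v(1-M_v)}$. The left side becomes $\|g(y)\|_4^2$. The right side becomes $\E g(S)^2$, where the $S_v$ are independent Bernoulli variables with means $M_v$. If $0\le g\le1$ on $\{0,1\}^V$, then $\E g(S)^2\le g(M)$. Applying this to $g_{s'}-g_s$ with $s\le s'$ gives
\begin{equation}\label{eq:incr}
\E\big(g_{s'}(y)-g_s(y)\big)^4\le\big(g_{s'}(M)-g_s(M)\big)^2 .
\end{equation}

If $f(M)=0$, this shows that $\Phi(y)=0$. Otherwise it shows that $g_s(y)$ depends on $s$ only through $t=g_s(M)/f(M)$, which ranges over $[0,1]$. Call this value $Y(t)$. Then $Y(0)=0$, and $Y$ is continuous by \eqref{eq:incr}, since there are finitely many sign vectors. For dyadic $t<1$, the interval $[0,t]$ splits into dyadic intervals, at most one of each length $2^{-j}$ with $j\ge1$. Therefore
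\begin{align*}
\Big\|\sup_t|Y(t)|\Big\|_4
&\le\sum_{j\ge1}\Big(\sum_{i=1}^{2^j}\E\big|Y(i2^{-j})-Y((i-1)2^{-j})\big|^4\Big)^{1/4}\\
&\le\sqrt{f(M)}\sum_{j\ge1}2^{-j/4}.
\end{align*}
Since $(2^{1/4}-1)^{-2}<28$, we obtain $\E\Phi(y)\le28f(M)$.

\emph{Step 2: general laws.} The function $\Phi$ is convex in each coordinate separately. Apply Lemma~\ref{lem:convex} to one coordinate at a time, taking for $\varphi$ the expectation of $\Phi$ over the other coordinates. This produces independent $M_v\in[0,1]$ with means $m_v$ such that
\[
\E\Phi(x)\le\E\Phi\big((M_v+\rho(M_v)\omega_v)_{v\in V}\big)\le28\,\E f(M)=28f(m).
\]
The second inequality is Step 1 applied conditionally on $M$. The equality holds by multilinearity.
\end{proof}

\subsection{The baseline}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
We use an elementary fact. For $c,d\ge0$,
\begin{equation}\label{eq:plus}
\E Y\le c-d\ \text{ and }\ \Var Y\le4cd\quad\Longrightarrow\quad\E Y_+\le c .
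\end{equation}
Indeed, we may shift $Y$ upward so that $\E Y=c-d$. Then $2\E Y_+=\E Y+\E|Y|\le c-d+\sqrt{(c-d)^2+4cd}=2c$.

Put $\eta=1/400$ and $Z_v=1+q-\theta(X_v-t)$. Projection onto an interval is $1$-Lipschitz, so
\[
\Var z_v\le\Var Z_v\le pq/500^2\qquad(v\in V).
\]

Suppose that $a\le t$, and let $K\in\K$ be inactive. The variables $z_v$ with $v\in K$ have a common mean $\mu$, and $\E Z_v\ge1+q$ for these $v$. Apply \eqref{eq:plus} to $Y=41/40-Z_v$, with $c=1/40$ and $d=q$. Since $z_v\ge41/40-Y_+$, we get $\mu\ge1$. So $s=1/\mu$ is allowed in \eqref{eq:T}. By \eqref{eq:identity}, Lemma~\ref{lem:neg} applies to $f(x)=\Psi(x/\mu)$, with $w_0=\eta pq$ and center $p$. Its variance condition holds because $\eta w_0/(1+\eta)^2=pq/401^2$. This proves the first assertion.

Suppose that $a\ge t+\delta(p)$. Then $\E Z_v\le1-2q=p-q$ for every $v\in V$, active or not. Apply \eqref{eq:plus} to $Y=Z_v-p/2$, with $c=p/2$ and $d=q$. Since $p/2\le z_v\le p/2+Y_+$, the mean $m_v=\E z_v=\E x_v$ lies in $[p/2,p]$. It follows that $pq\le2m_v(1-m_v)$ and $(p-m_v)^2\le m_v(1-m_v)$. Hence
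\begin{align*}
\Var x_v&=(1+\eta)\Var z_v+\eta pq+\eta(p-m_v)^2\\
&\le2\eta pq+\eta(p-m_v)^2\le m_v(1-m_v)/80 .
\end{align*}
Also $w(z_v)=\eta\big(p(1-z_v)^2+qz_v^2\big)\le(41/800)^2$, so
\[
-\tfrac1{13}<-\tfrac{41}{800}\le x_v\le\tfrac{861}{800}<\tfrac{14}{13}.
\]
The polynomials $x\mapsto\Psi(sx)$, $0\le s\le1$, form a chain between $0$ and $\Psi$. Proposition~\ref{prop:max} gives $\E T_p(t)\le28\Psi(m)\le28\psi(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Say that the test $(p,t)$ \emph{errs} if it rejects when $a\le t$, or accepts when $a\ge t+\delta(p)$. By Proposition~\ref{prop:test} and Markov's inequality, it errs with probability at most $6\sqrt{\psi(p)}$. Since $r(\pi_j)=200\cdot2^jr_{\alpha^2}$, Lemma~\ref{lem:psi}(ii) gives
\[
\psi(\pi_j)\le\frac{\alpha^2}{1-\alpha^2}\cdot\frac{4^{-j}}{200^2}\le\Big(\frac{2^{-j}\alpha}{150}\Big)^2 .
\]
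For each $j\ge0$, consider the tests $(\pi_j,t)$ with $t\in\delta_j\mathbb Z\cap[a-3\delta_j,a+2\delta_j]$. There are at most six for each $j$. The probability that any of them errs is at most $\sum_{j\ge0}36\cdot2^{-j}\alpha/150<\alpha/2$. By Chebyshev's inequality, $\max_v|\varepsilon_v|>\delta_J/2$ has probability at most $\alpha/2$. Assume that neither event occurs.

Then $|\min_vX_v-a|\le\delta_J/2$, so initially $l\in\delta_J\mathbb Z$ and $a\in[l,l+2\delta_J]$. Suppose that $l\in\delta_{j+1}\mathbb Z$ and $a\in[l,l+4\delta_j]$ before stage $j$. Both tests of this stage are among those considered above.
\begin{itemize}
\item If the first test accepts, then $a\in[l,l+2\delta_j]$.
\item If the first rejects and the second accepts, then $a\in[l+\delta_j,l+3\delta_j]$.
\item If both reject, then $a\in[l+2\delta_j,l+4\delta_j]$.
\end{itemize}
In each case the updated $l$ lies in $\delta_j\mathbb Z$ and satisfies $a\in[l,l+2\delta_j]$. At the end, $|\widehat a-a|\le\delta_0=C_0\sigma r_{\alpha^2}$.

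\emph{Lower bound.} Let $p=p_{2\alpha}$ and $h=\sigma/\sqrt{p(1-p)}$. Let the $X_v$ be independent, equal to $0$ with probability $p$ and to $h$ otherwise. This is an admissible instance with no active vertex, variance $\sigma^2$, and baseline $h(1-p)=\sigma r_{2\alpha}$.

With probability $2\alpha$, the set $\{v:X_v=0\}$ contains a member of $\K$. Each such outcome is also the data of an admissible noiseless instance with $a=0$ and $b=h$. Consider any estimator, possibly randomized, that achieves an error $R<\sigma r_{2\alpha}/2$ at level $\alpha$. On each of these outcomes it must output a value in $[-R,R]$ with probability at least $1-\alpha$. It therefore fails on the first instance with probability at least $2\alpha(1-\alpha)>\alpha$, a contradiction. This proves \eqref{eq:main}.

\emph{The remaining claims.} Lemma~\ref{lem:psi}(ii) says that $r_\alpha^2\,\alpha/(1-\alpha)$ is nondecreasing in $\alpha$. For $\alpha\le1/4$ this gives
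\begin{equation}\label{eq:compare}
r_{\alpha^2}\le r_c/\alpha,\qquad r_{2\alpha}^2\ge r_\alpha^2/3 .
\end{equation}
The first inequality and \eqref{eq:main} give \eqref{eq:pc}. Lemma~\ref{lem:psi}(i) gives $p_{\alpha^2}\ge p_\alpha^2$. If $p_\alpha\ge1/2$, then $r_{\alpha^2}^2\le r_\alpha^2(1+p_\alpha)/p_\alpha\le3r_\alpha^2$. Together with \eqref{eq:main} and \eqref{eq:compare}, this proves the last claim.
\end{proof}

\subsection{The noise distribution}

One more lemma is needed to handle all thresholds $t$ at once. It combines symmetrization with Doob's inequality.

\begin{lemma}\label{lem:doob}
Let $I_v(\cdot)$, $v\in V$, be independent nondecreasing $[0,1]$-valued processes on a totally ordered set. Let $\Phi:\R^V\to[0,\infty)$ be convex in each coordinate. Then, provided the supremum is measurable,
\[
\E\sup_u\Phi\big(I(u)-\E I(u)\big)^2\le4\,\E\Phi(2\omega)^2 .
\]
\end{lemma}

\begin{proof}
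Let $I'$ be an independent copy of $I$, and let the $W_v$ be independent and uniform on $[0,1]$. Put $\widetilde I_v=I_v$ if $\omega_v=1$, and $\widetilde I_v=I'_v$ otherwise. Then $\widetilde I$ is independent of $\omega$. Define
\[
B(u)=\{v:W_v\le\widetilde I_v(u)\},\qquad N_v(u)=2\omega_v\one\{v\in B(u)\}.
\]
Given $I$, the coordinates $N_v(u)$ are independent with means $I_v(u)-\E I_v(u)$. By Jensen's inequality, the left side of the lemma is at most $\E\sup_u\Phi(N(u))^2$.

Now condition on $(\widetilde I,W)$. The sets $B(u)$ form a finite increasing chain, and Jensen's inequality gives
\[
\Phi(N(u))\le\E_\omega\big[\Phi(2\omega)\mid\omega_v,\ v\in B(u)\big].
\]
The right side is a martingale along the chain. Doob's $L^2$ inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cdf}]
For $u=(t,\lambda)$, put $h(u)=(1-\lambda)H(t-)+\lambda H(t)$ and $h_v(u)=\E I_v(u)$. Then $h_v\le h$, with equality for inactive $v$. Fix $g\in\Gamma$.

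Let $t_g=\min\{t:H(t)\ge g\}$, and choose $u_g=(t_g,\lambda_g)$ with $h(u_g)=g$. For inactive $v$, the variable $z_v=1+\theta(I_v(u_g)-g)$ has mean $1$ and variance at most $\theta^2/4$. Apply Lemma~\ref{lem:neg} with $f=\Psi$, $\mu=c=\eta=1$, $w_0=\theta^2$ and $w\equiv4\theta^2$. It gives
\begin{equation}\label{eq:accept}
P\big(U_g(u_g)\le\tau\big)\le\tau .
\end{equation}

Next let $\mathcal U=\{u:h(u)\le g-\delta\}$. If this set is empty, \eqref{eq:reject} below is trivial. For $u\in\mathcal U$, define
\[
c_v(u)=\tfrac12+q+\theta(h_v(u)-g),\qquad y_v(u)=1-2q+2\theta(I_v(u)-h_v(u))+4\theta\xi_v .
\]
The argument of $\Psi$ in $U_g(u)$ is $c(u)+y(u)/2$. Since $\theta\delta=q$, each $c_v$ is a nondecreasing function from $\mathcal U$ to $[0,1/2]$. So the polynomials $f_u(y)=\Psi(c(u)+y/2)$ form a chain between $0$ and $f(y)=\Psi((1+y)/2)$.

Put $\Phi(y)=\sup_{u\in\mathcal U}|f_u(y)|$. Lemma~\ref{lem:doob}, applied conditionally on $\xi$ after an affine change of each variable, gives
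\[
\E\sup_{u\in\mathcal U}U_g(u)\le\E\sup_{u\in\mathcal U}\Phi(y(u))^2\le4\,\E\Phi(y^*)^2,\qquad y_v^*=1-2q+4\theta(\omega_v+\xi_v).
\]
These suprema are measurable. It is enough to take $t$ among the rationals, the atoms of the laws of the $X_v$, the endpoint of $\mathcal U$ and the observed values, and the dependence on $\lambda$ is continuous.

The variable $y_v^*$ has mean $m=1-2q$ and variance $q/128\le m(1-m)/64$. It differs from $m$ by at most $1/16$. Proposition~\ref{prop:max} gives $\E\Phi(y^*)^2\le28\psi(1-q)$. Hence
\begin{equation}\label{eq:reject}
P\Big(\sup_{u\in\mathcal U}U_g(u)>\tau\Big)\le\frac{112\,\psi(1-q)}{\tau}\le\tau .
\end{equation}

The union of the events in \eqref{eq:accept} and \eqref{eq:reject} over $g\in\Gamma$ has probability at most $2\tau/\delta\le\sqrt{\psi(1-q)/q}$. Outside this union, two statements hold for every $g\in\Gamma$. First, $H(t)\ge g$ implies $t\ge t_g\ge\widehat t_g$. This gives $\widehat H_q\ge H-\delta$. Second, $t>\widehat t_g$ implies $H(t)>g-\delta$. By right continuity, $t\ge\widehat t_g$ implies $H(t)\ge g-\delta$. This gives $\widehat H_q\le H+\delta$.
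\end{proof}

\subsection{Consistency, and the failure of monotone estimators}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (i). We remove the dependence on $\sigma$ and $\alpha$ by the method of \citet{Lepski}. For $j\ge2$, run Algorithm~\ref{alg} with $\sigma=2^j$ and $\alpha=2^{-j}$. Let $D_j$ be the closed interval of radius $C_04^jr_c$ around its output. Let $\widehat a$ be the midpoint of $\bigcap_{j\ge i}D_j$, for the least $i\ge2$ that makes this intersection nonempty. Put $\widehat a=0$ if there is no such $i$.

Suppose that $j_0\ge2$ and $4^{j_0}\ge\Var\varepsilon_v$. By Theorem~\ref{thm:main} and \eqref{eq:compare}, with probability at least $1-2^{1-j_0}$ all $D_j$ with $j\ge j_0$ contain $a$. On that event $\widehat a\in D_{j_0}$, so $|\widehat a-a|\le2C_04^{j_0}r_c$. Thus $\widehat a-a=O_P(\sqrt{q_c})$.

For $H$, take $\widehat H=\widehat H_q$ with $q=jq_c$ and $j=\lceil2\log_2(1/q_c)\rceil$. Eventually $q\le1/4$. Lemma~\ref{lem:psi}(i) gives
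\[
\psi(1-q)\le\psi(p_c^j)\le2^{-j}\le q_c^2 .
\]
By Theorem~\ref{thm:cdf}, $\|\widehat H-H\|_\infty\le64\sqrt{jq_c}$ with probability at least $1-\sqrt{q_c}$.

For the variance, let $L=q_c^{-1/8}$ and
\[
\widehat\sigma^2=\int_0^L2y\big(1-\widehat H(\widehat a+y)+\widehat H(\widehat a-y)\big)\,dy .
\]
This differs from $\int\min\{(t-\widehat a)^2,L^2\}\,dH(t)$ by at most $2L^2\|\widehat H-H\|_\infty=o_P(1)$. The latter integral tends in probability to $\Var\varepsilon_v$, by dominated convergence. All these bounds are uniform over configurations.

Conversely, suppose that (i) fails. Then there is a fixed $p\in(0,1)$ with $\psi(p)\ge1/2$ along a subsequence. Use the two models from the lower bound of Theorem~\ref{thm:main}, with this $p$ and with $h=1$. Their parameters do not vary along the sequence. Their values of $a$ differ by $1-p$, and so do their values of $H(0)$. Under the noisy model, the data form an admissible noiseless configuration with probability at least $1/2$. An estimator that is consistent for the noiseless model therefore cannot be consistent for the noisy one. So (ii) and (iii) both fail.
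\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Under $P_0$, let $a=0$ and let the errors be uniform signs. Independently in each matched pair, a uniformly chosen vertex is active with level $2$. Under $P_1$, all vertices are inactive, and $X_v$ equals $1$ with probability $2/3$ and $-1$ otherwise. Here $a=1/3$ and the variance is $8/9$. On one pair, the laws are
\[
\begin{array}{l|cccc}
 &(1,1)&(1,-1)&(-1,1)&(-1,-1)\\\hline
\min(X,1)\text{ under }P_0&1/2&1/4&1/4&0\\
X\text{ under }P_1&4/9&2/9&2/9&1/9
\end{array}
\]
The first row arises from the second by moving the mass at $(-1,-1)$ upward. Pairs are independent, so $P_0$ stochastically dominates $P_1$. For monotone $\widehat a$, this gives
\[
P_0(\widehat a\ge1/6)+P_1(\widehat a<1/6)\ge1 .
\]
One of the two terms is at least $1/2$. Since $P_0$ is a mixture of admissible instances with $a=0$, the proposition follows.

Finally, suppose that the configuration could depend on the errors. Start from $a=0$ and uniform sign errors, and keep one uniformly chosen vertex of each pair inactive. When its partner has error $-1$, the adversary can turn that observation into $1$ by raising the level to $2$. It can thus make the partner show $-1$ with probability $2/9$ when the chosen vertex shows $-1$, and with probability $1/9$ when it shows $1$. The resulting law is exactly $P_1$, although $a=0$. No estimator would then be consistent.
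\end{proof}

\end{document}
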